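# Weak Dependence of Squares and Products of Gaussian Random Fields with Non-Summable Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Squares and products of a stationary Gaussian field with summable covariance are known to be $(BL,\theta)$-dependent. For a centered field, their own covariances are summable under the much weaker condition of square summability. We ask which of the two conditions governs their weak dependence, and find that neither does. The relevant quantity is the norm of the covariance operator on $\ell^4$. We prove a dimension-free covariance inequality for even functions of Gaussian vectors that is quadratic in this norm. Consequently, squares and products are $(BL,\theta)$-dependent when the spectral density is positive definite and is a limit of trigonometric polynomials in the $\ell^4$ multiplier norm. This remains true after smoothing with any summable kernel. In this class, the exponent $4$ is optimal in every dimension $d$. For a family of fields with covariance of order $\|k\|^{-\beta}$, the transition occurs at $\beta=3d/4$, and we find the exact polynomial order of the dependence coefficients above it. For $d\ge3$, the square of white noise filtered to a frequency ball is not $(BL,\theta)$-dependent. We apply the results to the dependence assumption used for the Pearson correlation of two random fields.

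## 1 Introduction

Sample variances, covariances and correlations of spatial data are built from squares and products of the observations. Their asymptotic theory therefore needs weak dependence of a transformed field. A convenient notion is $(BL,\theta)$-dependence, which bounds covariances of Lipschitz functions of separated parts of a field (Doukhan and Louhichi, 1999; Bulinski and Suquet, 2001; Bulinski and Shashkin, 2007). Qin, Schwartzman and Davenport (2026), henceforth QSD, proved asymptotic normality of the Pearson correlation of two fields on $\mathbb Z^d$ when their standardized squares and product are jointly $(BL,\theta)$-dependent. Their Lemma 7 verifies this for Gaussian fields with absolutely summable auto- and cross-covariances.

Summability appears there because the available Gaussian bounds are linear in the covariance. This is true of the quasi-association inequality of Shashkin (2002), of the bound in QSD, and of the recent version for topological functionals by McAuley (2026). Yet a centered Gaussian field $X$ with covariance $\gamma$ has $\operatorname{Cov}(X_0^2,X_k^2)=2\gamma(k)^2$. Moreover, sums of even functions of $X$ satisfy the central limit theorem as soon as $\gamma\in\ell^2$ (Breuer and Major, 1983; Arcones, 1994). This raises the question studied here. *Is square summability enough for the squares to be $(BL,\theta)$-dependent, and if not, what is?*

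Two known tools give partial information. If $X^2$ is associated, then $\gamma\in\ell^2$ suffices. However, association of squared Gaussian vectors is equivalent to infinite divisibility (Eisenbaum, 2014), which is a strong restriction. Alternatively, the Hermite expansion bounds the correlation of even functions by a squared canonical correlation. For Lipschitz functions on index sets $I$ and $J$, this gives a covariance bound proportional to $\sqrt{|I||J|}$, whereas $(BL,\theta)$-dependence requires $|I|\wedge|J|$. We know of no earlier general result between the $\ell^1$ and $\ell^2$ conditions.

We make four contributions. First, we bound the covariance of even functions of two Gaussian vectors by the squared $\ell^4\to\ell^4$ norm of their cross-covariance matrix, with no factor depending on the size of the larger vector.

Second, we deduce $(BL,\theta)$-dependence of squares, products and other even functions under an $\ell^4$ multiplier condition. For positive definite spectral densities, Hölder smoothness of order greater than $d/4$ suffices. Summability is guaranteed only above order $d/2$.

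Third, we show that the exponent $4$ cannot be lowered. For general even functions we prove a converse that misses only the endpoint. For squares the difficulty is that the signs of the field are lost. We show that typical samples of a band-limited field allow these signs to be recovered stably enough to give a matching lower bound.

Finally, we locate the transition in two explicit families, one of them governed by the Bochner–Riesz theorem in $L^4$, and draw the consequences for the Pearson correlation.

Section 2 fixes definitions. Sections 3 and 4 give the sufficient and the necessary conditions. Section 5 contains the examples and the application, and Section 6 lists what remains unresolved. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

For $k\in\mathbb Z^d$, let $\|k\|$ be its sup-norm, which we also use for distances between sets. Gaussian fields are centered and stationary unless stated otherwise. The covariance $\gamma$ and spectral density $f$ of an $\mathbb R^p$-valued field $Z$ satisfy
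$$\gamma(k)=\operatorname{Cov}(Z_k,Z_0)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{ik\cdot\omega}f(\omega)\,d\omega .$$
We write $Z_I=(Z_s)_{s\in I}$. For a matrix $\Gamma$, its transpose is $\Gamma'$ and its operator norm on $\ell^q$ is $\|\Gamma\|_{q\to q}$. The diagonal matrix with diagonal $u$ is $D_u$, and $\preceq$ is the positive semidefinite order. Lipschitz constants refer to the $\ell^1$ norm.

A function $F$ is *even* if $F(-x)=F(x)$. It is *tame* if it is smooth and all its derivatives grow at most polynomially.

### 2.2 Dependence coefficients

**Definition 1.** For a field $V$, let $\theta_r(V)\in[0,\infty]$ be the least constant such that
$$|\operatorname{Cov}(g_1(V_I),g_2(V_J))|\le \operatorname{Lip}(g_1)\operatorname{Lip}(g_2)\,(|I|\wedge|J|)\,\theta_r(V)\tag{1}$$
for all finite $I,J$ at distance at least $r$ and all bounded Lipschitz $g_1,g_2$. The field is *$(BL,\theta)$-dependent* if $\theta_r(V)\to0$. Restricting (1) to even $g_1,g_2$ defines $\theta_r^{\mathrm{ev}}(V)$.

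Both sequences are nonincreasing. As in QSD, finitely many infinite values are allowed. For square-integrable fields, truncation extends (1) to unbounded Lipschitz functions.

### 2.3 Fourier multipliers

**Definition 2.** For a function $f$ on the torus, $\|f\|_{M_q}$ is the norm on $\ell^q(\mathbb Z^d)$ of convolution with its Fourier coefficients. Let $\mathcal P_q$ be the closure of the trigonometric polynomials in this norm. A matrix-valued function is in $\mathcal P_q$ if its entries are.

Thus $\mathcal P_2$ consists of the continuous functions, and $\mathcal P_\infty$ of the functions with summable coefficients. The classes decrease as $q$ goes from $2$ to $\infty$. The following criteria are classical; the first goes back to Hirschman (1959).

**Lemma 1.** *Let $2\le q<\infty$. Each of the following implies $f\in\mathcal P_q$.*

*(a) $f$ is in the Hölder class $C^\alpha$ with $\alpha>d(1/2-1/q)$. In this case its $M_q$-distance from the trigonometric polynomials of degree at most $r$ is $O(r^{d(1/2-1/q)-\alpha})$.*

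*(b) $f$ is continuous and $\|f\|_{M_{q_1}}<\infty$ for some $q_1>q$.*

### 2.4 Assumption

**Assumption 1.** $Z=Z^0+a*W$, where $Z^0$ and $W$ are independent vector-valued Gaussian fields and $a$ is an absolutely summable matrix kernel. The field $Z^0$ has summable covariance. The spectral density $f_W$ of $W$ belongs to $\mathcal P_4$ and is positive definite at every frequency.

Taking $a=0$ gives the centered Gaussian fields covered by QSD. Taking $Z=W$ gives all fields with a positive definite spectral density in $\mathcal P_4$. The kernel $a$ allows smoothed fields, whose spectral densities may vanish on large sets.

## 3 Weak dependence of even functions

### 3.1 A covariance inequality

**Theorem 1.** *Let $U\in\mathbb R^n$ and $V\in\mathbb R^m$ be centered and jointly Gaussian, with $\operatorname{Var}(U)\succeq \mathrm{Id}$ and $\operatorname{Var}(V)\succeq \mathrm{Id}$. Suppose that $\Gamma=\operatorname{Cov}(U,V)$ satisfies $\|\Gamma\|_{2\to2}\le1/2$. If $F$ and $G$ are tame and $G$ is even, then*
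$$|\operatorname{Cov}(F(U),G(V))|\le\sqrt2\,\|\Gamma\|_{4\to4}^2\Big(\sum_{i=1}^n\|\partial_iF(U)\|_{L^2}\Big)\max_{j\le m}\|\partial_jG(V)\|_{L^2}.\tag{2}$$

**Remark 1.** The usual interpolation argument gives (2) with $\|\Gamma\|_{\infty\to\infty}$ in place of $\sqrt2\|\Gamma\|_{4\to4}^2$. To see where $4$ comes from, let $U\in\mathbb R$ and $V\in\mathbb R^m$ be standard normal, with $\operatorname{Cov}(U,V_j)=\rho/\sqrt m$. Then
$$\operatorname{Cov}\Big(U^2,\Big|\sum_jV_j\Big|\Big)=\sqrt{2/\pi}\,\rho^2\sqrt m,\qquad \|\Gamma\|_{q\to q}^2=\rho^2m^{1-2/q}.$$
After mollifying the absolute value, this shows that (2) is attained up to a constant and fails for every $q<4$.

### 3.2 Stationary fields

**Theorem 2.** *Let $Z$ satisfy Assumption 1, and let $h:\mathbb R^p\to\mathbb R^l$ be even and tame. Then $\theta_r^{\mathrm{ev}}(Z)$ and $\theta_r(h(Z))$ are finite for all $r$ and tend to $0$. In particular, the field of all squares and products of the components of $Z_s$ is $(BL,\theta)$-dependent.*

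*If moreover $Z^0=0$, the kernel $a$ decays faster than every power, and $f_W\in C^\alpha$ with $\alpha>d/4$, then both coefficients are $O(r^{d/2-2\alpha})$.*

**Remark 2.** Centering matters. For a real Gaussian field with mean $\mu$, the covariance of the squares is $4\mu^2\gamma(k)+2\gamma(k)^2$, so nothing can be gained when $\mu\neq0$. The standardized fields entering the Pearson correlation are centered.

## 4 Necessary conditions

### 4.1 Even test functions

**Theorem 3.** *Let $Z$ be a Gaussian field with bounded spectral density $f$. If $\theta_r^{\mathrm{ev}}(Z)\to0$, then $f\in\mathcal P_q$ for every $q\in[2,4)$.*

For continuous positive definite $f$, Theorems 2 and 3 therefore give
$$f\in\mathcal P_4\ \Longrightarrow\ \theta_r^{\mathrm{ev}}(Z)\to0\ \Longrightarrow\ f\in\bigcap_{2\le q<4}\mathcal P_q .$$

### 4.2 Squares

Theorem 3 says nothing directly about $X^2$, because the test function $|\sum_jX_j|$ of Remark 1 is not a function of the squares. For a band-limited field, we show that such a sum is very close to a function of the squares whose Lipschitz constant grows more slowly than any power of the scale.

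**Theorem 4.** *Let $X$ be a nonzero real Gaussian field whose spectral density is bounded and vanishes outside $[-1,1]^d$. If $d=1$, assume also that $|\gamma(8k)|\ge c|k|^{-\beta}$ for all $k\ne0$, where $c>0$ and $0<\beta<1$. Then for every $\varepsilon>0$ and every sufficiently large power of two $L$,*
$$\theta_L(X^2)\ge L^{-d/2-\varepsilon}\Big(\sum_{3L\le\|k\|<6L}|\gamma(k)|\Big)^2-L^{-d}.\tag{3}$$
*In particular, if $X^2$ is $(BL,\theta)$-dependent, then $\sum_{\|k\|\le L}|\gamma(k)|=O(L^{d/4+\varepsilon})$ for every $\varepsilon>0$.*

**Remark 3.** Sufficiently dense unsigned samples determine a real band-limited function up to sign (Thakur, 2011). Such recovery is never uniformly stable in infinite dimensions (Cahill et al., 2016), and its stability is tied to isoperimetry (Grohs and Rathmair, 2019). We need stability for only one linear statistic, and only on typical samples. For $d\ge2$, reversing the signs in a region changes the squares along its boundary, while it changes the statistic by about the square root of its volume. This is the comparison of Imry and Ma (1975). For $d=1$ the boundary is too small, and we use the long-range covariances to detect reversals.

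## 5 Examples and the Pearson correlation

### 5.1 Power-law covariances

**Proposition 1.** *For every $d\ge1$ and $\beta\in(d/2,d)$ there is a real Gaussian field $X=a*W$ with $|\gamma(k)|\le C\|k\|^{-\beta}$ and $\gamma\notin\ell^1$ for which the following holds. The kernel $a$ decays faster than every power, $f_W$ is positive and belongs to $C^\alpha$ for all $\alpha<\beta-d/2$, and*
$$\theta_r(X^2)=\begin{cases}\infty\ \text{ for all } r,& d/2<\beta<3d/4,\\ r^{3d/2-2\beta+o(1)},&3d/4<\beta<d.\end{cases}$$

By Lemma 1(a) with $\beta$ just below $3d/4$, the class $\mathcal P_4$ in Theorem 2 cannot be replaced by any $\mathcal P_q$ with $2\le q<4$, even for $h(x)=x^2$. The Hölder threshold and the exponent in the rate of Theorem 2 are also optimal.

The covariance of $X^2$ is summable throughout the range of Proposition 1. Hence squared Gaussian vectors satisfy no quasi-association inequality with a dimension-free constant, since such an inequality would give $\theta_r(X^2)\le C\sum_{\|k\|\ge r}\gamma(k)^2$.

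### 5.2 Isotropic low-pass spectra

For $\delta\ge0$, let $m_\delta(\omega)=(1-16\|\omega\|_2^2)_+^\delta$, where $m_0$ is the indicator of the ball of radius $1/4$. Let $\chi$ be real, smooth, even, equal to $1$ on that ball and supported in $[-1,1]^d$.

**Proposition 2.** *Let $d\ge2$, and let $X$ be Gaussian with spectral density $\chi^2+m_\delta$. Then $X^2$ is $(BL,\theta)$-dependent if $\delta>(d-2)/4$, and is not if $\delta<(d-2)/4$. The negative statement also holds for the spectral density $m_\delta$.*

In the plane, every $\delta>0$ is allowed, although the covariance is summable only for $\delta>1/2$. For $d\ge3$, the case $m_0$ shows that ideal spherical low-pass filtering of white noise gives a field whose square is not $(BL,\theta)$-dependent.

### 5.3 The Pearson correlation

Assumption 4 of QSD concerns the standardized fields $\tilde X,\tilde Y$. It requires summable autocovariances and $(BL,\theta)$-dependence of $(\tilde X^2,\tilde Y^2,\tilde X\tilde Y)$.

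**Corollary 1.**

*(a) Let $(X,Y)$ be a stationary Gaussian pair, with arbitrary means and summable autocovariances. If its cross-spectral density is in $\mathcal P_4$ and its spectral matrix is everywhere positive definite, then Assumption 4 of QSD holds.*

*(b) For every $\alpha<d/4$, that assumption fails for some Gaussian pair with zero correlation, rapidly decreasing autocovariances and cross-spectral density in $C^\alpha$.*

*(c) Let $Z$ satisfy Assumption 1, and let $h$ be real, even and tame. Let $\xi$ be a real strictly stationary $(BL,\theta)$-dependent field independent of $Z$. Suppose that $(X_s,Y_s)=\Psi(h(Z_s),\xi_s)$, with $\Psi$ bounded and Lipschitz, and that both variances are positive. Then the sample correlation on regularly growing domains $U_n$ satisfies $\sqrt{|U_n|}(\hat\rho-\rho)\to\mathcal N(0,\sigma^2)$ in distribution, with $\sigma^2$ as in Theorem 1 of QSD.*

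For Gaussian pairs, asymptotic normality itself already follows from the Breuer–Major theory. The new content of (a) and (b) is the extent of the dependence assumption. In (c), the observations need not be functions of a Gaussian field.

## 6 Discussion

A Gaussian field is $(BL,\theta)$-dependent exactly when its spectral density is in $\mathcal P_\infty$. For even functions of a nondegenerate field, the exponent drops from $\infty$ to $4$, and no further. In particular, for squares the $(BL,\theta)$ property is strictly stronger than summable covariance together with the central limit theorem.

Two questions are not settled here. We do not decide the endpoints $\beta=3d/4$ and $\delta=(d-2)/4$, because (3) loses a factor $L^\varepsilon$. Also, Theorem 4 uses band limitation. For spectral densities bounded away from zero, we have proved optimality for even test functions, but not for functions of the squares alone.

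Assumption 1 is not necessary for each individual squared field. The lattice free field in $d\ge5$ has an unbounded spectral density. Its square is infinitely divisible, hence associated, and has summable covariance, so it is $(BL,\theta)$-dependent. A criterion for individual fields would have to account for how much the magnitudes reveal about the signs.

## References

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.*, 22:2242–2274.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.*, 13:425–441.

Bulinski, A. and Shashkin, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems*. World Scientific.

Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated random fields. *Statist. Probab. Lett.*, 54:215–226.

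Cahill, J., Casazza, P. G. and Daubechies, I. (2016). Phase retrieval in infinite-dimensional Hilbert spaces. *Trans. Amer. Math. Soc. Ser. B*, 3:63–76.

Carleson, L. and Sjölin, P. (1972). Oscillatory integrals and a multiplier problem for the disc. *Studia Math.*, 44:287–299.

Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.*, 84:313–342.

Eisenbaum, N. (2014). Characterization of positively correlated squared Gaussian processes. *Ann. Probab.*, 42:559–575.

García-Cuerva, J. and Rubio de Francia, J. L. (1985). *Weighted Norm Inequalities and Related Topics*. North-Holland.

Grohs, P. and Rathmair, M. (2019). Stable Gabor phase retrieval and spectral clustering. *Comm. Pure Appl. Math.*, 72:981–1043.

Hirschman, I. I. (1959). On multiplier transformations. *Duke Math. J.*, 26:221–242.

Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35:1399–1401.

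Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd edition. Cambridge University Press.

Magyar, A., Stein, E. M. and Wainger, S. (2002). Discrete analogues in harmonic analysis: spherical averages. *Ann. of Math.*, 155:189–208.

McAuley, M. (2026). Limit theorems for non-local functionals of smooth Gaussian fields via quasi-association. arXiv:2601.04002.

Qin, J., Schwartzman, A. and Davenport, S. (2026). Asymptotic normality of the Pearson correlation between two weakly dependent random fields. arXiv preprint, November 2026.

Shashkin, A. P. (2002). Quasi-associatedness of a Gaussian system of random vectors. *Russian Math. Surveys*, 57:1243–1244.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Stein, E. M. and Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.*, 8:263–284.

Thakur, G. (2011). Reconstruction of bandlimited functions from unsigned samples. *J. Fourier Anal. Appl.*, 17:720–732.

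## A Appendix

### A.1 Proofs for Section 2

*Proof of Lemma 1.* For (a), Jackson's theorem gives $f=\sum_jf_j$, where $f_j$ has degree at most $2^j$ and $\|f_j\|_{M_2}=\|f_j\|_\infty\le C2^{-j\alpha}$. Cauchy–Schwarz and Parseval give $\|f_j\|_{M_\infty}\le C2^{j(d/2-\alpha)}$. By Riesz–Thorin, $\|f_j\|_{M_q}\le C2^{j(d(1/2-1/q)-\alpha)}$, and we sum over $j$.

For (b), the Fejér means of $f$ converge to $f$ in $M_2$ and are bounded in $M_{q_1}$. By interpolation they converge in $M_q$. ∎

### A.2 Proofs for Section 3

We use the standard Gaussian interpolation formula. If a Gaussian pair $(U,V)$ has fixed marginal laws and cross-covariance $C_0+tC_1$, then for tame $F,G$,
$$\frac{d}{dt}E_t[F(U)G(V)]=E_t[\nabla F(U)'C_1\nabla G(V)].\tag{4}$$

The next lemma is a case of the factorization theory of Maurey and Rubio de Francia; see García-Cuerva and Rubio de Francia (1985, Chapter VI). We include a short proof.

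**Lemma 2.** *Let $\Gamma$ be an $n\times m$ matrix and $K=\|\Gamma\|_{4\to4}$. For every $u\in[0,\infty)^n$ there is $v\in[0,\infty)^m$ with $\|v\|_2\le\|u\|_2$ and $\Gamma'D_u\Gamma\preceq K^2D_v$.*

*Proof.* Let $S\succeq0$ have trace one, and let $x\sim\mathcal N(0,S)$. The inequality $E\|\Gamma x\|_4^4\le K^4E\|x\|_4^4$ says that $\sum_i(\Gamma S\Gamma')_{ii}^2\le K^4\sum_jS_{jj}^2$. Hence
$$\operatorname{tr}(S\Gamma'D_u\Gamma)\le K^2\|u\|_2\Big(\sum_jS_{jj}^2\Big)^{1/2}=K^2\max_v\operatorname{tr}(SD_v),$$
where $v\ge0$ and $\|v\|_2\le\|u\|_2$. Both $S$ and $v$ range over compact convex sets. By the minimax theorem, a single $v$ satisfies $\operatorname{tr}(S(\Gamma'D_u\Gamma-K^2D_v))\le0$ for all $S$. ∎

*Proof of Theorem 1.* Take any numbers $\tau_i>\|\partial_iF(U)\|_{L^2}$. Put $A=\sum_i\tau_i$, $K=\|\Gamma\|_{4\to4}$ and $m_G=\max_j\|\partial_jG(V)\|_{L^2}$.

*Step 1: smoothing.* For every diagonal $D$ with entries in $[0,1]$, the matrix
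$$\begin{pmatrix}\operatorname{Var}(U)-\tfrac12\mathrm{Id}&\Gamma D\\ D\Gamma'&\operatorname{Var}(V)\end{pmatrix}\tag{5}$$
is positive definite, because $\|\Gamma D\|_{2\to2}\le1/2$. Taking $D=\mathrm{Id}$, we may write $U=\bar U+N/\sqrt2$, with $N$ standard normal and independent of $(\bar U,V)$. Let $\bar F(x)=EF(x+N/\sqrt2)$. It suffices to bound $\operatorname{Cov}(\bar F(\bar U),G(V))$.

Integration by parts gives $\partial_k\partial_i\bar F(x)=\sqrt2\,E[N_k\,\partial_iF(x+N/\sqrt2)]$. By Bessel's inequality, the random matrix $H=\nabla^2\bar F(\bar U)$ satisfies $\sum_kEH_{ik}^2\le2\tau_i^2$. Since $H$ is symmetric and $(\tau_i\tau_k)^{-1/2}\le(\tau_i^{-1}+\tau_k^{-1})/2$,
$$\sum_{i,k}\frac{EH_{ik}^2}{\sqrt{\tau_i\tau_k}}\le2A.\tag{6}$$

*Step 2: weights.* Apply Lemma 2 with $u_i=\sqrt{\tau_i}$. Then $\sum_jv_j^2\le A$, and $D_u^{1/2}\Gamma=TD_v^{1/2}$ for a matrix $T$ with $\|T\|_{2\to2}\le K$. Put $B=T'D_u^{-1/2}HD_u^{-1/2}T$. By (6),
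$$(\Gamma'H\Gamma)_{lj}=\sqrt{v_lv_j}\,B_{lj},\qquad\sum_{l,j}EB_{lj}^2\le2K^4A.\tag{7}$$
Relabel the coordinates of $V$ so that $v_1\le\dots\le v_m$.

*Step 3: interpolation in this order.* Move $D$ in (5) from $0$ to $\mathrm{Id}$, raising one entry at a time. At stage $j$ we have $D=\operatorname{diag}(1,\dots,1,t,0,\dots,0)$, with $t$ in position $j$. The marginal laws, and hence the law of $H$, stay fixed.

By (4), the derivative in $t$ of $E[\bar F(\bar U)G(V)]$ is $E[\Phi_j(\bar U)\partial_jG(V)]$, where $\Phi_j=(\Gamma'\nabla\bar F)_j$. Evenness gives $E\partial_jG(V)=0$. So the derivative is bounded in absolute value by $m_G(\operatorname{Var}\psi(V))^{1/2}$, where $\psi(V)=E[\Phi_j(\bar U)\mid V]$.

Write $\Sigma=\operatorname{Var}(V)$. Gaussian regression gives
$$\nabla\psi(V)=\Sigma^{-1}D\Gamma'E[\nabla\Phi_j(\bar U)\mid V].$$
The Gaussian Poincaré inequality, the bound $\Sigma^{-1}\preceq\mathrm{Id}$, Jensen's inequality and (7) now yield
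$$\operatorname{Var}\psi(V)\le E[\nabla\psi'\Sigma\nabla\psi]\le E\|D\Gamma'\nabla\Phi_j(\bar U)\|_2^2\le\sum_{l\le j}E(\Gamma'H\Gamma)_{lj}^2\le v_j^2\sum_lEB_{lj}^2 .$$
Integrating over $t$, summing over $j$ and applying Cauchy–Schwarz,
$$|\operatorname{Cov}(F(U),G(V))|\le m_G\sum_jv_j\Big(\sum_lEB_{lj}^2\Big)^{1/2}\le\sqrt2\,K^2A\,m_G .$$
Finally let $\tau_i\downarrow\|\partial_iF(U)\|_{L^2}$. ∎

*Proof of Theorem 2.* Rescale $W$ and $a$ so that $f_W\succeq\mathrm{Id}$. Given $0<\varepsilon\le1/2$, choose a finitely supported real kernel $\kappa_0$ such that convolution with $\Delta=\gamma_W-\kappa_0$ has norm at most $\varepsilon$ on both $\ell^4$ and $\ell^2$. This is possible because $f_W\in\mathcal P_4$ and, entrywise, $\|\cdot\|_{M_2}\le\|\cdot\|_{M_4}$.

Let $(Z^{0*},W^*)$ be a copy of $(Z^0,W)$, jointly Gaussian with it, with $\operatorname{Cov}(W_s,W_t^*)=\Delta(s-t)$ and all other cross-covariances zero. It exists because $\Delta$ has $\ell^2$ operator norm at most $1/2$. Put $Z^*=Z^{0*}+a*W^*$. Then
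$$\operatorname{Cov}(Z_s,Z_t)-\operatorname{Cov}(Z_s,Z_t^*)=\kappa(s-t),\qquad\kappa=\gamma_{Z^0}+a*\kappa_0*\tilde a,$$
where $\tilde a(k)=a(-k)'$. The kernel $\kappa$ is summable.

Let $I,J$ be at distance at least $r$, with $|I|\le|J|$. Let $F,G$ be even and tame, and let $m_F,m_G$ be the largest $L^2$ norms of their first partial derivatives at $Z_I$ and $Z_J$. Interpolating linearly in (4),
$$|\operatorname{Cov}(F(Z_I),G(Z_J))-\operatorname{Cov}(F(Z_I),G(Z_J^*))|\le C|I|\,m_Fm_G\sum_{\|k\|\ge r}|\kappa(k)|.$$

To bound the second covariance, suppose first that $a$ has finite support. The covariance then equals $\operatorname{Cov}(\tilde F(W),\tilde G(W^*))$, where $\tilde F(w)=EF(Z_I^0+(a*w)_I)$ and $\tilde G$ is defined similarly. These functions are tame and depend on finitely many coordinates. They are even because $Z^0$ is symmetric. The chain rule and Jensen's inequality give
$$\sum_i\|\partial_i\tilde F(W)\|_{L^2}\le C\|a\|_1|I|\,m_F,\qquad\max_j\|\partial_j\tilde G(W^*)\|_{L^2}\le C\|a\|_1m_G .$$
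Theorem 1 bounds the covariance by $C\|a\|_1^2\varepsilon^2|I|m_Fm_G$, where $C$ depends only on the numbers of components. For general $a$, truncate $a$ and pass to the limit; the Gaussian vectors involved converge in every $L^q$ with $q<\infty$. Thus, with $C$ independent of $\varepsilon$,
$$|\operatorname{Cov}(F(Z_I),G(Z_J))|\le C|I|\,m_Fm_G\Big(\varepsilon^2+\sum_{\|k\|\ge r}|\kappa(k)|\Big).\tag{8}$$

Convolution with a symmetric mollifier approximates bounded Lipschitz functions uniformly by tame ones. It preserves evenness and does not increase Lipschitz constants. We may therefore take $g_1,g_2$ in (1) to be tame.

For $\theta_r^{\mathrm{ev}}(Z)$, apply (8) to $F=g_1$ and $G=g_2$. For $\theta_r(h(Z))$, apply it to $F(z_I)=g_1((h(z_s))_{s\in I})$ and the analogous $G$. These functions are even, and $m_F\le C_h\operatorname{Lip}(g_1)$, $m_G\le C_h\operatorname{Lip}(g_2)$. Both coefficients are therefore finite, with limit at most $C\varepsilon^2$. Since $\varepsilon$ is arbitrary, they tend to $0$.

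For the rate, Lemma 1(a) provides a uniformly bounded $\kappa_0$ supported in $\|k\|\le r/2$, with $\varepsilon=O(r^{d/4-\alpha})$. The sum in (8) is then at most $Cr^d\sum_{\|k\|\ge r/4}|a(k)|$, which decays faster than every power. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 3.* Let $A_1,A_2$ be centered and jointly Gaussian, with positive standard deviations $s_1,s_2$. All terms in the Hermite expansion of $\operatorname{Cov}(|A_1|,|A_2|)$ are nonnegative. The term of degree two gives
$$\operatorname{Cov}(|A_1|,|A_2|)\ge\frac{\operatorname{Cov}(A_1,A_2)^2}{\pi s_1s_2}.$$

Fix components $l,m$, and write $\gamma$ for the corresponding entry of the covariance. Take $A_1=\sum_su_sZ_s^{(l)}$ and $A_2=\sum_tv_tZ_t^{(m)}$, where $|u|\le1_I$ and $|v|\le1_J$. Boundedness of $f$ gives $s_1s_2\le C\sqrt{|I||J|}$. Also $|A_1|$ and $|A_2|$ are even $1$-Lipschitz functions of $Z_I$ and $Z_J$. For $I,J$ at distance at least $r$, we obtain
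$$\Big|\sum_{s,t}u_sv_t\gamma(s-t)\Big|\le C\sqrt{\theta_r^{\mathrm{ev}}}\,\min\big(|I|^{3/4}|J|^{1/4},|I|^{1/4}|J|^{3/4}\big).\tag{9}$$

We remove the separation by averaging. Independently give each site mark 1 or mark 2, each with probability $(4r+1)^{-d}/4$, and otherwise no mark. Let $E_1$ be the set of sites within distance $r$ of a mark 1 and farther than $2r$ from every mark 2. Define $E_2$ symmetrically. Then $E_1$ and $E_2$ are at distance greater than $r$.

Considering the event that there is exactly one mark within distance $2r$ shows that $c_r=P(0\in E_1)\ge2^{-d-3}$. The function $\pi_r(k)=P(k\in E_1,\,0\in E_2)$ equals $c_r^2$ when $\|k\|>4r$.

Apply (9) to $u1_{E_1}$ and $v1_{E_2}$ and take expectations. Then (9) holds for the kernel $\gamma\pi_r$ and all finite $I,J$. So convolution with $\gamma\pi_r$ has restricted weak types $(4,4)$ and $(4/3,4/3)$, with constants $C\sqrt{\theta_r^{\mathrm{ev}}}$. By the interpolation theorem of Stein and Weiss (1959), its norm on $\ell^q$ is at most $C_q\sqrt{\theta_r^{\mathrm{ev}}}$ for $4/3<q<4$. Since $\gamma-c_r^{-2}\gamma\pi_r$ has finite support, $f\in\mathcal P_q$. ∎

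*Proof of Theorem 4.* The shell in (3) is covered by at most $12^d$ dyadic lattice cubes of side $L$, all contained in $\{2L\le\|k\|\le6L\}$. Let $Q_0$ be one that maximizes $\sum_{k\in Q_0}|\gamma(k)|$. Put $J=\{s:L\le\|s\|\le7L\}$.

Fix a small $\eta\in(0,1/2)$, and set $M=L^\eta$ and $\nu=\lceil10d/\eta\rceil$. Throughout, $L$ is large. Constants $C$ may depend on $\eta$ and the law of $X$, but not on $L$.

Let $b_k=b_{-k}\in\{\pm1\}$ satisfy $b_k\gamma(k)=|\gamma(k)|$. For a sequence $x$, define
$$S_A^s(x)=\sum_{t\in A}b_{s-t}x_t,\qquad B_{A,A'}(x)=\sum_{s\in A}x_sS_{A'}^s(x),\qquad S=S_{Q_0}^0 .$$
We will approximate $|S(X)|$ by a Lipschitz function of $X_J^2=(X_s^2)_{s\in J}$.

*Step 1: interpolation.* Choose a real even $\hat\varphi\in C_c^\infty((-\pi/2,\pi/2)^d)$ equal to $1$ on $[-1,1]^d$. Choose a real even $\hat\psi\in C_c^\infty((-\pi,\pi)^d)$ equal to $1$ on $\operatorname{supp}\hat\varphi+\operatorname{supp}\hat\varphi$. Their inverse Fourier transforms $\varphi,\psi$ are entire. They decay rapidly in $\operatorname{Re}z$, uniformly for bounded $\operatorname{Im}z$.

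For a polynomially bounded sequence $x$, put $x(z)=\sum_sx_s\varphi(z-s)$ for $z\in\mathbb C^d$. The spectral assumption gives $X(s)=X_s$ almost surely. The Fourier transform of each product $\varphi(\cdot-s)\varphi(\cdot-t)$ is supported where $\hat\psi=1$. Applying the sampling formula to these products and summing, with absolute convergence, gives
$$x(z)^2=\sum_{s\in\mathbb Z^d}x(s)^2\,\psi(z-s).\tag{10}$$

*Step 2: typical samples.* Let $\mathcal G$ be the set of real sequences $x$ with the following properties.

- (G1) For all $s\in\mathbb Z^d$, $|x_s|\le(L+\|s\|)^{\eta/2}$ and $x(s)=x_s$.
- (G2) For each $k\in Q_0$ there is $k^*\in\{k+je_1:0\le j<\nu\}$ with $|x_{k^*}|\ge1/M$.
- (G3) For all dyadic cubes $R,R'\subset Q_0$ and all $s\in Q_0\cup\{0\}$,
$$|S_R^s(x)|\le M|R|^{1/2},\qquad|B_{R,R'}(x)-EB_{R,R'}(X)|\le M(|R||R'|)^{1/2}.$$

The linear and quadratic forms in (G3) have variances at most $\|f\|_\infty|R|$ and $2\|f\|_\infty^2|R||R'|$. Gaussian polynomials of degree at most two have exponential tails, and there are polynomially many forms. So (G3) fails with probability smaller than every power of $L$. The same holds for (G1), by Gaussian tails.

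A nonzero trigonometric polynomial vanishes only on a null set, so $(X_{je_1})_{0\le j<\nu}$ has a bounded density. Hence (G2) fails with probability at most $CL^dM^{-\nu}$. Altogether,
$$P(X\notin\mathcal G)\le CL^{-9d}.\tag{11}$$

*Step 3: local signs.* Fix $x,y\in\mathcal G$. For $k\in Q_0$, let $\mathbb D_k\subset\mathbb C^d$ be the closed polydisc with center $k$ and radius $3\nu$. By (G1), $|x(z)|,|y(z)|\le M$ on $\mathbb D_k$. Put
$$w_k=\sup_{z\in\mathbb D_k}|x(z)^2-y(z)^2|,\qquad w(A)=\sum_{k\in A}w_k .$$
The distance from $Q_0$ to the complement of $J$ is at least $L$. Thus (10) and (G1) give, for every $n$,
$$w(Q_0)\le C\|x_J^2-y_J^2\|_1+C_nL^{-n}.\tag{12}$$

Take $k^*$ from (G2) for $x$. Choose $\sigma_k\in\{\pm1\}$ with $|y_{k^*}+\sigma_kx_{k^*}|\ge1/M$. For real $z$ with $\|z-k^*\|\le\nu$, let
$$P_\pm(\zeta)=(y\pm\sigma_kx)\big(k^*+\zeta(z-k^*)\big),\qquad|\zeta|\le2 .$$
The argument lies in $\mathbb D_k$, so $|P_+|\le2M$ and $|P_+P_-|\le w_k$. Also $|P_+(0)|\ge1/M$.

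Harmonic measure $\mu$ on $|\zeta|=2$, seen from $\zeta=1$, has density at most $3$ with respect to the uniform measure. The functions $\log|P_\pm|$ are subharmonic and $\log(2M/|P_+|)\ge0$. Therefore
$$\log|P_-(1)|\le\log\frac{w_k}{2M}+\int\log\frac{2M}{|P_+|}\,d\mu\le\log\frac{w_k}{2M}+3\log\frac{2M}{|P_+(0)|}.$$
Hence $|y(z)-\sigma_kx(z)|\le4M^5w_k$. This also holds if $w_k=0$, since then $P_-\equiv0$.

Apply this at $z=k$. For nearest neighbors $k,l\in Q_0$, apply it also at $z=l^*$, once for $k$ and once for $l$. With $\Lambda=4M^6$, we get
$$|y_k-\sigma_kx_k|\le\Lambda w_k,\qquad|\sigma_k-\sigma_l|\le\Lambda(w_k+w_l).\tag{13}$$

*Step 4: a global sign.* We claim that some $\sigma\in\{\pm1\}$ satisfies
$$|S(y)-\sigma S(x)|\le M^{C_0}\,w(Q_0),\tag{14}$$
where $C_0$ does not depend on $\eta$.

*Case $d\ge2$.* For a dyadic cube $Q\subset Q_0$, let $\bar\sigma_Q$ be the average of $\sigma_k$ over $Q$. Let $n(Q)$ count the nearest-neighbor pairs in $Q$ with different signs. By (13), $n(Q_0)\le d\Lambda w(Q_0)$.

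The discrete $\ell^1$ Poincaré inequality states that $\sum_{k\in Q}|\sigma_k-\bar\sigma_Q|\le C|Q|^{1/d}n(Q)$. Since $1/d\le1/2$, every child $Q'$ of $Q$ satisfies
$$|\bar\sigma_{Q'}-\bar\sigma_Q|\le C|Q|^{-1/2}n(Q).$$
Let $\sigma$ be a sign nearest to $\bar\sigma_{Q_0}$. The same inequality gives $|\bar\sigma_{Q_0}-\sigma|\le C|Q_0|^{-1/2}n(Q_0)$. Telescoping down to single sites,
$$\sum_{k\in Q_0}(\sigma_k-\sigma)b_kx_k=(\bar\sigma_{Q_0}-\sigma)S(x)+\sum_Q\ \sum_{Q'\text{ child of }Q}(\bar\sigma_{Q'}-\bar\sigma_Q)S_{Q'}^0(x).$$
By (G3), the first term and each generation of cubes contribute at most $CMn(Q_0)$. There are $\log_2L$ generations. Adding the error from the first inequality in (13) proves (14) with $C_0=8$.

*Case $d=1$.* Let $\ell_0$ be the least power of two with $\ell_0^{1-\beta}\ge M^2$. For small $\eta$ we have $8\le\ell_0\le L$. Put $\lambda=1/(\Lambda\sqrt{\ell_0})$. In this case we consider only dyadic subintervals of $Q_0$ of length at least $\ell_0$.

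Let $\mathcal R$ be the family of maximal intervals $R$ with $w(R)>\lambda|R|^{1/2}$. Call $Q$ *active* if it is contained in no member of $\mathcal R$. For active $Q$, put $A(Q)=Q\setminus\bigcup\mathcal R$. Then
$$\sum_{R\in\mathcal R,\,R\subset Q}|R|^{1/2}\le w(Q)/\lambda\le|Q|^{1/2}.\tag{15}$$
Each such $R$ has length at most $|Q|/2$. Their total length is therefore at most $|Q|/\sqrt2$, and $|A(Q)|\ge|Q|/4$.

We show by induction that $\sigma_k$ is constant on $A(Q)$. If $|Q|=\ell_0$, then $\Lambda w(Q)\le1$, and (13) rules out a sign change. In the inductive step, the only case to exclude is that both children $Q_1,Q_2$ are active, with sign $\sigma$ on $A_1=A(Q_1)$ and $-\sigma$ on $A_2=A(Q_2)$.

By (15), each $1_{A_i}$ is a signed sum of indicators of dyadic intervals, and the square roots of their lengths add up to at most $2|Q|^{1/2}$. So (G3) gives, for both $x$ and $y$,
$$|S_{A_i}^s|\le2M|Q|^{1/2},\qquad B_{A_1,A_2}\ge EB_{A_1,A_2}(X)-4M|Q|.$$
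The sets $A_i$ are disjoint unions of intervals of length $\ell_0$. Exactly one eighth of the pairs in $A_1\times A_2$ therefore differ by a nonzero multiple of $8$. By hypothesis,
$$EB_{A_1,A_2}(X)=\sum_{s\in A_1,\,t\in A_2}|\gamma(s-t)|\ge c'|Q|^{2-\beta}.$$
On the other hand, put $\delta_k=y_k-\sigma_kx_k$. The opposite signs give
$$B_{A_1,A_2}(x)+B_{A_1,A_2}(y)=\sum_{s\in A_1}\delta_sS_{A_2}^s(y)+\sigma\sum_{t\in A_2}\delta_tS_{A_1}^t(x).$$
By (13), the right side is at most $2M|Q|^{1/2}\Lambda w(Q)\le2M|Q|$. Hence $c'|Q|^{1-\beta}\le5M$. This contradicts $|Q|^{1-\beta}\ge M^2$ and completes the induction.

Let $\sigma$ be the common sign on $Q_0\setminus\bigcup\mathcal R$, or either sign if that set is empty. Use (13) on this set, and (G3) for $x$ and $y$ on each $R\in\mathcal R$. Then
$$|S(y)-\sigma S(x)|\le\Lambda w(Q_0)+2M\sum_{R\in\mathcal R}|R|^{1/2}\le(\Lambda+2M/\lambda)\,w(Q_0).$$
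This is (14) with $C_0=8+1/(1-\beta)$.

*Step 5: the test function.* By (12) and (14), there is $K_L=CM^{C_0}\ge1$ such that
$$\big||S(x)|-|S(y)|\big|\le K_L\|x_J^2-y_J^2\|_1+L^{-9d}\qquad\text{for all }x,y\in\mathcal G .$$
For $t\in\mathbb R^J$, define
$$g(t)=\min\Big\{ML^{d/2},\ \inf_{x\in\mathcal G}\big(|S(x)|+K_L\|t-x_J^2\|_1\big)\Big\}.$$
This function is bounded and $K_L$-Lipschitz, and $\big|g(x_J^2)-|S(x)|\big|\le L^{-9d}$ on $\mathcal G$. By (11) and Hölder's inequality,
$$\big\|g(X_J^2)-|S(X)|\big\|_{L^2}\le L^{-9d}+CML^{d/2}L^{-9d/4}=o(L^{-d}).$$
Regressing $X_0$ on $S(X)$ gives
$$\operatorname{Cov}(X_0^2,|S(X)|)=\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(X_0,S(X))^2}{\sqrt{\operatorname{Var}S(X)}}\ge c''L^{-d/2}\Big(\sum_{k\in Q_0}|\gamma(k)|\Big)^2 .$$
Finally, (1) with $I=\{0\}$ gives $\operatorname{Cov}(X_0^2,g(X_J^2))\le K_L\theta_L(X^2)$. Choosing $\eta<\varepsilon/C_0$ proves (3). The last assertion of the theorem follows by summing over dyadic shells. ∎

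### A.4 Proofs for Section 5

*Proof of Proposition 1.* Choose uniform random signs $\epsilon_k=\epsilon_{-k}$, otherwise independent, and put
$$g(\omega)=\sum_{k\ne0}\epsilon_k\|k\|^{-\beta}e^{-ik\cdot\omega}.$$
By the Salem–Zygmund inequality (Kahane, 1985, Chapter 6), the $j$th dyadic block almost surely has sup-norm $O(\sqrt j\,2^{j(d/2-\beta)})$. Fix such a realization. By Bernstein's inequality, $g\in C^\alpha$ for every $\alpha<\beta-d/2$. Set $f_W(\omega)=1+c_0g(8\omega)$, with $c_0=1/(2\|g\|_\infty)$.

Choose a real, smooth, even $\chi_0$ supported in $[-\pi/4,\pi/4]^d$ with $\sum_{j\in\mathbb Z^d}\chi_0^2(\omega+\pi j/4)=8^d$. Let $a$ be its sequence of Fourier coefficients. Then $X=a*W$ has spectral density $\chi_0^2f_W$. Since $f_W$ has period $\pi/4$ in each variable,
$$\gamma(0)=1,\qquad\gamma(8k)=c_0\epsilon_k\|k\|^{-\beta}\quad(k\ne0).$$
Rapid decay of $a$ gives $|\gamma(k)|\le C\|k\|^{-\beta}$. The shell sum in (3) is therefore of exact order $L^{d-\beta}$.

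Theorem 4 gives $\theta_L(X^2)\ge L^{3d/2-2\beta-o(1)}$ along powers of two. Monotonicity extends this to all large $L$. For $\beta<3d/4$ the bound diverges, which forces the nonincreasing sequence $\theta_r(X^2)$ to be identically infinite. For $\beta>3d/4$, Theorem 2 with $\alpha\uparrow\beta-d/2$ gives the matching upper bound. ∎

*Proof of Proposition 2.* For $4<q<\infty$ and $\delta>d(1/2-1/q)-1/2$, the function $m_\delta$ is a Fourier multiplier on $L^q(\mathbb R^d)$. This is due to Carleson and Sjölin (1972) for $d=2$. For $d\ge3$ it follows from the Stein–Tomas restriction theorem, since $q\ge2(d+1)/(d-1)$; see Stein (1993, Chapter IX). An $L^q(\mathbb R^d)$ multiplier supported in the fundamental cube periodizes to an $\ell^q(\mathbb Z^d)$ multiplier (Magyar et al., 2002, Proposition 2.1).

If $\delta>(d-2)/4$, these facts apply for some $q>4$, and $m_\delta$ is continuous. Lemma 1(b) gives $1+m_\delta\in\mathcal P_4$. Since $\chi^2+m_\delta=\chi^2(1+m_\delta)$, Theorem 2 applies.

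For the negative statement, Bessel asymptotics show that the Fourier coefficients of $m_\delta$ have the form
$$c\,\|k\|_2^{-(d+1)/2-\delta}\big(\cos(\|k\|_2/4-\phi)+O(\|k\|^{-1})\big),\qquad c\ne0 .$$
Those of $\chi^2$ decay rapidly. On $[3L,4L)^d$, a step in direction $e_1$ changes the phase by an amount in $[c_d,1/4]$ with $c_d>0$. The cosine is therefore bounded away from zero at one of any two consecutive sites. So the shell sum in (3) is at least $c'L^{(d-1)/2-\delta}$. The right side of (3) diverges for small $\varepsilon$ when $\delta<(d-2)/4$. ∎

*Proof of Corollary 1.* For (a), the auto-spectral densities lie in $\mathcal P_\infty\subset\mathcal P_4$. Apply Theorem 2 to the standardized pair, with $h(x,y)=(x^2,y^2,xy)$.

For (b), we may assume $\alpha>0$. Take $\beta\in(d/2+\alpha,3d/4)$ in the construction of Proposition 1. Let $V_+$ and $V_-$ be independent Gaussian fields with spectral densities $\chi_0^2(\omega)(1\pm c_0g(8\omega))$. Put $X=(V_++V_-)/\sqrt2$ and $Y=(V_+-V_-)/\sqrt2$. Both fields have variance one and the smooth spectral density $\chi_0^2$. Their cross-spectral density $c_0\chi_0^2(\omega)g(8\omega)$ is in $C^\alpha$ and integrates to zero. If $(X^2,Y^2,XY)$ were $(BL,\theta)$-dependent, so would be its linear image $V_+^2=(X^2+Y^2)/2+XY$. This contradicts Proposition 1.

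For (c), Theorem 2 shows that $h(Z)$ is $(BL,\theta)$-dependent. The property passes to pairs of independent fields and to Lipschitz images (QSD, Lemmas 8 and 3). Thus $(X,Y)$ is bounded, strictly stationary and $(BL,\theta)$-dependent. For such a pair with positive variances, Proposition 1 and Theorem 1 of QSD give the stated limit. ∎
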